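# A Short Convergence Proof for Distributed Coordination of Generators and Storage over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Yang, Stoorvogel, and Stoustrup proposed two consensus and gradient algorithms that schedule distributed generators and then storage devices over multiple periods. We give a short proof of their convergence theorem under its original hypotheses: a feasible problem, a fixed connected undirected graph, a consensus gain below twice the reciprocal of the largest Laplacian eigenvalue, and step sizes that are square summable but not summable. As in the original, the second algorithm is given the exact generator schedules. One inequality, obtained by expanding a square, yields both agreement and optimality of the prices for both algorithms. The proof uses no network average, no consensus error estimate, and no supermartingale lemma. It also shows that the step sizes need not decrease and that the initial prices may be arbitrary.

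**Note to Practitioners**—The algorithms studied here are unchanged, and the aim is to make their guarantee easy to verify. Under the conditions above, agents may start from any price estimates, and a storage agent may return any solution of its local problem. During the first algorithm the power mismatch can stay large even though the generator schedules converge, so the mismatch is not a reliable stopping test at that stage.

**Index Terms**—Consensus and gradient algorithm, convergence analysis, distributed coordination, energy storage, multi-step optimization.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal N,\ \mathcal M$ | Index sets of generators and of storage devices. |
| $n,\ T$ | Numbers of devices and of periods. |
| $D,\ D^i$ | Demand vector, and the share known to agent $i$. |
| $p_i,\ \lambda_i$ | Net power schedule and price estimate of agent $i$. |
| $\Omega_i$ | Admissible net power schedules of device $i$. |
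| $L,\ \mu$ | Graph Laplacian and its largest eigenvalue. |
| $\beta,\ \alpha_k$ | Consensus gain and step size. |

## I. INTRODUCTION

Distributed energy resources (DERs) can be scheduled without a control center if each device keeps its own estimate of the energy price. The device computes its most profitable schedule at that price. It then corrects the estimate using its neighbors' estimates and its own power mismatch. In [1], Wu, Yang, Stoorvogel, and Stoustrup develop such a method for generators and lossy storage. Their main result, [1, Theorem 2], states that a first algorithm finds the optimal generator schedules and a second finds matching storage schedules.

The price update is a distributed subgradient method [2] for the dual problem. Convergence of the iterates of such methods is proved in [3], [4]. The authors of [5] and [6] obtain convergence of the prices in closely related dual algorithms by invoking this theory. In [7], DER coordination is extended to time-varying directed graphs by a push-sum algorithm. The shortest earlier route to [1, Theorem 2] known to us is to adapt the subgradient analysis. That analysis, like the one in [1], has four parts:

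1. Introduce an auxiliary sequence that follows the network average.
2. Unroll the recursion and bound the disagreement through the geometric convergence of matrix products.
3. Estimate the resulting convolution, to show that the disagreement vanishes and is summable against the step sizes.
4. Insert these estimates into a descent inequality and pass to the limit.

The proof in [1] also uses a supermartingale-type lemma and a case distinction.

This paper removes the first three parts. We add two quantities: the profit that the agents would forgo by following the optimal schedule at their current prices, and the norm of their price disagreement. The sum vanishes exactly when all agents hold the same optimal price. We show that it obeys the one-step inequality of the *centralized* subgradient method, after which the proof takes a few lines. Beyond elementary linear algebra and analysis, we quote only the existence of Lagrange multipliers under linear constraints, which [1] also uses. Like [1], and unlike [3], [4], we treat a fixed undirected graph.

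The techniques have precedents. Using the decrease from a feasibility or penalty step to absorb error terms is familiar from [8]–[10]. The closest calculation we know is in [11, Proposition 4], where disagreement terms are absorbed in the squared distance of the stacked iterates. That result assumes strongly convex local objectives and step sizes of order $1/k$, and it is followed by a separate consensus recursion. It does not cover our dual functions, which are never strongly convex. Norms of the disagreement serve as exact penalties in [12], for a different algorithm. The passage from a subsequence to the whole sequence is the classical quasi-Fejér argument [13]. Our contribution is to combine these ideas in a merit function that makes a consensus analysis unnecessary, and so to obtain a short complete proof of [1, Theorem 2].

Section II fixes notation, and Section III recalls the problem. Section IV states the algorithms and the theorem. Section V gives an example in which the case excluded by the proof in [1] actually occurs, and Section VI concludes. The whole proof is in Appendix A. The multiplier rule is stated in Appendix B.

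## II. PRELIMINARIES

A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, and $\otimes$ the Kronecker product. A vector $x\in\mathbb R^{nT}$ is viewed as a stack of blocks $x_1,\dots,x_n\in\mathbb R^T$.

The $n\ge2$ agents communicate over a connected undirected graph with positive edge weights. Its Laplacian $L=[\ell_{ij}]$ is symmetric and positive semidefinite, and its kernel is spanned by the all-ones vector $\mathbf 1$. For $\beta>0$, put $B=\beta L\otimes I_T$.

The kernel of $B$ consists of the vectors whose blocks are all equal. The range of $B$ is the orthogonal complement of the kernel, so it consists of the vectors whose blocks sum to zero. Since the eigenvalues of $B$ lie in $[0,\beta\mu]$,

$$\|Bx\|^2\le\beta\mu\,x'Bx\qquad\text{for all }x. \tag{1}$$

## III. PROBLEM FORMULATION

Generator $i\in\mathcal N$ has cost $C_i(x)=a_ix^2+b_ix+c_i$ in each period, with $a_i>0$. Its set $\Omega_i$ consists of the $p_i\in\mathbb R^T$ such that, for $t=1,\dots,T$,

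$$p_i^{\min}\le p_{i,t}\le p_i^{\max},\qquad \Delta\underline p_i\le p_{i,t}-p_{i,t-1}\le\Delta\overline p_i ,$$

where $p_{i,0}$ is given.

Storage device $i\in\mathcal M$ has discharging and charging schedules $p_i^+,p_i^-\in\mathbb R^T$, with efficiencies $\eta_i^+,\eta_i^-$. Given the period length $\Delta T$ and the initial energy $E_{i,0}$, they must satisfy

$$\begin{gathered}
0\le p_{i,t}^+\le p_i^{\max},\qquad 0\le p_{i,t}^-\le-p_i^{\min},\\
E_{i,t}=E_{i,t-1}-\big(p_{i,t}^+/\eta_i^+-\eta_i^-p_{i,t}^-\big)\Delta T,\\
0\le E_{i,t}\le E_i^{\max},\qquad E_{i,T}=E_{i,0}.
\end{gathered}\tag{2}$$

### A. Equivalent Problem in Net Powers

For $i\in\mathcal M$, let $\Omega_i$ be the set of differences $p_i=p_i^+-p_i^-$ of pairs satisfying (2). This is a linear image of a polytope, so every $\Omega_i$ is a polytope. The coordination problem is

$$\mathbf P:\quad\min_{p_i\in\Omega_i}\ \sum_{i\in\mathcal N}\sum_{t=1}^TC_i(p_{i,t})\qquad\text{s.t.}\quad\sum_{i=1}^np_i=D. \tag{3}$$

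This is problem (6) of [1] with the auxiliary variables eliminated. An optimal solution of (3), together with any pairs in (2) that realize its storage schedules, is an optimal solution of that problem.

We assume that (3) is feasible, as is implicit in [1, Theorem 2]. Its optimal set is then nonempty, compact, and convex. By strict convexity of the $C_i$, all optimal solutions have the same generator schedules. Their storage schedules may differ [1, Remark 1]. We write $p^*$ for the unique optimal solution that minimizes $\sum_{i\in\mathcal M}\|p_i\|^2$. This is the solution selected in [1, (39)].

## IV. DISTRIBUTED COORDINATION APPROACH

Agent $i$ knows a vector $D^i\in\mathbb R^T$, where $\sum_iD^i=D$. Both algorithms of [1] repeat the steps

$$p_i(k)\in\operatorname*{arg\,min}_{p_i\in X_i}\ \{f_i(p_i)-\lambda_i(k)'p_i\}, \tag{4a}$$

$$\lambda_i(k+1)=\lambda_i(k)-\beta\sum_{j=1}^n\ell_{ij}\lambda_j(k)-\alpha_k\big(p_i(k)-D^i\big) \tag{4b}$$

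for $k=0,1,\dots$, with the data in Table I. There $p_i^{\rm sol}$ is the generator schedule passed from Algorithm 1 to Algorithm 2. In [1], a storage agent minimizes over pairs $(p_i^+,p_i^-)$. Its objective depends only on their difference, so the resulting net powers are exactly those allowed by (4a).

**TABLE I.** Local data of the two algorithms

| | Generator $i\in\mathcal N$ | Storage $i\in\mathcal M$ |
|---|---|---|
| Algorithm 1 | $X_i=\Omega_i,\quad f_i=\sum_tC_i(p_{i,t})$ | $X_i=\Omega_i,\quad f_i=0$ |
| Algorithm 2 | $X_i=\{p_i^{\rm sol}\},\quad f_i=0$ | $X_i=\Omega_i,\quad f_i=p_i'p_i$ |

The following statement contains [1, Theorem 2]. It is proved in Appendix A.

**Theorem 1:** Suppose that (3) is feasible, that the graph is undirected and connected, and that

$$0<\beta<\frac2\mu,\qquad\alpha_k>0,\qquad\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty. \tag{5}$$

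Then, for any initial prices and any choice of minimizers in (4a):

(i) Algorithm 1 gives $p_i(k)\to p_i^*$ for every $i\in\mathcal N$.

(ii) Algorithm 2, run with $p_i^{\rm sol}=p_i^*$ for $i\in\mathcal N$, gives $p_i(k)\to p_i^*$ for every $i\in\mathcal M$.

In each case, the estimates $\lambda_1(k),\dots,\lambda_n(k)$ converge to a common limit.

*Remark 1:* The statement in [1] also requires $\lambda_i(0)=0$ and decreasing $\alpha_k$. Neither is needed here. The proof also applies word for word to any strictly convex costs $C_i:\mathbb R\to\mathbb R$.

*Remark 2:* Under (5), the matrix $I-\beta L$ may have negative entries. An example is the three-node path with unit weights and $\beta=0.6$. Results stated for stochastic weight matrices therefore need adaptation to cover the whole range of $\beta$. In our proof, the bound on $\beta$ enters only through (1).

## V. CASE STUDY

The proof in [1] seeks a contradiction from its Case 1, in which $\sum_ip_i(k)$ stays bounded away from $D$. The following example shows that this case can occur.

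Take one generator and one storage device, joined by an edge, with $T=2$, $\Delta T=1$, and $D=(2,2)'$. The generator has cost $x^2$, output range $[1,3]$, initial output $2$, and ramping limits $\pm2$. The storage is lossless, with power limits $\pm2$, initial energy $2$, and capacity $4$. Then

$$\Omega_1=[1,3]^2,\qquad\Omega_2=\{(s,-s)':|s|\le2\}.$$

A balanced schedule costs $(2-s)^2+(2+s)^2$, so $p_1^*=(2,2)'$ and $p_2^*=0$.

In Algorithm 1, the storage minimizes a linear function over the segment $\Omega_2$. Let it always return an endpoint, as it must unless its two prices coincide. Then

$$|p_{1,1}(k)+p_{2,1}(k)-2|\ge1\qquad\text{for every }k.$$

Nevertheless, $p_1(k)\to p_1^*$ under (5), by Theorem 1. Thus a persistent mismatch need not keep the generators away from their optimum, contrary to the step preceding [1, (38)]. This affects the proof in [1] but not its theorem. The proof below never requires the mismatch to vanish.

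## VI. CONCLUSIONS

For a feasible problem on a fixed connected undirected graph, with parameters satisfying (5), convergence of both algorithms of [1] follows from one inequality. Price agreement comes out of the same limit argument as optimality, so it needs no separate analysis. As in [1], the result for Algorithm 2 assumes exact generator schedules. The effect of stopping Algorithm 1 after finitely many iterations is not addressed here.

## APPENDIX A
## PROOF OF THEOREM 1

We treat both algorithms at once. Let $X=\prod_iX_i$ and $F(p)=\sum_if_i(p_i)$. In both cases, $p^*$ minimizes $F$ over $\{p\in X:\sum_ip_i=D\}$. For Algorithm 1 this is problem (3). For Algorithm 2 it is the definition of $p^*$, because this set is then the optimal set of (3).

For $\lambda\in\mathbb R^{nT}$, define

$$h(\lambda)=\max_{p\in X}\big\{\lambda'(p-p^*)-F(p)+F(p^*)\big\},\qquad\Phi(\lambda)=h(\lambda)+\|B\lambda\|. \tag{6}$$

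The function $h$ is nonnegative because $p^*\in X$, and Lipschitz because $X$ is bounded. Hence $\Phi$ is continuous and nonnegative. It has a zero, namely $\mathbf 1\otimes\nu$, where $\nu$ is the multiplier in Lemma 1 of Appendix B.

**Step 1: One inequality.** We claim that there is a constant $K$ such that, for every zero $\lambda^*$ of $\Phi$ and every $k$,

$$\|\lambda(k+1)-\lambda^*\|^2\le\|\lambda(k)-\lambda^*\|^2-2\alpha_k\Phi(\lambda(k))+K\alpha_k^2. \tag{7}$$

Let $d$ be the stack of the $D^i$. The blocks of $p^*-d$ sum to zero, so $p^*-d=Bz$ for some $z$. Set

$$\delta=\frac2{\beta\mu}-1>0,\qquad G=1+\|z\|+\max_{p\in X}\|p-d\|.$$

Write $e=\lambda(k)-\lambda^*$, $u=Be=B\lambda(k)$, and $g=p(k)-d$. Then (4b) reads $\lambda(k+1)-\lambda^*=e-u-\alpha_kg$.

By (4a), the point $p(k)$ attains the maximum defining $h(\lambda(k))$. It is also a candidate in the maximum defining $h(\lambda^*)=0$. Subtracting gives $h(\lambda(k))\le e'(p(k)-p^*)$. Since $g=p(k)-p^*+Bz$, this and (1) yield

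$$e'g\ge h(\lambda(k))+u'z,\qquad 2e'u\ge(1+\delta)\|u\|^2 .$$

Therefore

$$\begin{aligned}
\|e-u-\alpha_kg\|^2-\|e\|^2
&=-2e'u-2\alpha_ke'g+\|u+\alpha_kg\|^2\\
&\le-2\alpha_kh(\lambda(k))+2\alpha_ku'(g-z)-\delta\|u\|^2+\alpha_k^2\|g\|^2\\
&\le-2\alpha_k\Phi(\lambda(k))+\big(2\alpha_kG\|u\|-\delta\|u\|^2\big)+\alpha_k^2G^2 .
\end{aligned}$$

The last line uses $h(\lambda(k))=\Phi(\lambda(k))-\|u\|$ and $1+\|g\|+\|z\|\le G$. Completing the square bounds the bracket by $\alpha_k^2G^2/\delta$. This proves (7) with $K=(1+1/\delta)G^2$.

**Step 2: The prices converge.** Summing (7) gives, for all $m>j\ge0$,

$$\|\lambda(m)-\lambda^*\|^2+2\sum_{k=j}^{m-1}\alpha_k\Phi(\lambda(k))\le\|\lambda(j)-\lambda^*\|^2+K\sum_{k=j}^\infty\alpha_k^2. \tag{8}$$

With $j=0$, this shows that $\{\lambda(k)\}$ is bounded and that $\sum_k\alpha_k\Phi(\lambda(k))<\infty$. Since $\sum_k\alpha_k=\infty$, we have $\liminf_k\Phi(\lambda(k))=0$. So some subsequence of $\{\lambda(k)\}$ converges to a zero of $\Phi$.

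Take that zero as $\lambda^*$ in (8). The right-hand side tends to $0$ as $j$ runs through the subsequence, and hence $\lambda(m)\to\lambda^*$. The blocks of $\lambda^*$ are equal because $B\lambda^*=0$.

**Step 3: The schedules converge.** Since $h(\lambda^*)=0$ and $X$ is a product, each $p_i^*$ minimizes $f_i(p_i)-(\lambda_i^*)'p_i$ over $X_i$. Passing to the limit in (4a) shows that every cluster point of $\{p_i(k)\}$ does too. If $f_i$ is strictly convex, the minimizer is unique, so $p_i(k)\to p_i^*$ by compactness of $X_i$. By Table I, this applies to every generator in Algorithm 1 and to every storage device in Algorithm 2. ∎

## APPENDIX B
## MULTIPLIER RULE FOR LINEAR CONSTRAINTS

**Lemma 1:** Let $F:\mathbb R^{nT}\to\mathbb R$ be convex, let $X$ be a polytope, and let $p^*$ minimize $F$ over $\{p\in X:\sum_ip_i=D\}$. Then there is $\nu\in\mathbb R^T$ such that

$$F(p)\ge F(p^*)+\nu'\Big(\sum_{i=1}^np_i-D\Big)\qquad\text{for all }p\in X.$$

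This is the textbook Kuhn–Tucker theorem for linear constraints [14, Corollary 28.2.2], which requires no Slater point. The Lagrangian terms for the inequalities defining $X$ are nonpositive on $X$ and have been dropped.
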